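# PRE-VECTOR VARIATIONAL INEQUALITIES ON STAR-SHAPED SETS UNDER ANALYTIC TANGENCY

Claude

*Autonomous unpublished manuscript*

Lin's existence theorem for pre-vector variational inequalities is extended from compact convex sets to compact or weakly compact star-shaped sets, which need not have the fixed point property. We keep pseudomonotonicity and continuity conditions implied by Lin's hypotheses. Convexity of the kernel is replaced by a tangency condition expressed through real analytic vector fields, of finite rank modulo the radial direction. In finite dimensions this condition holds whenever each $\eta(y,\cdot)$ is analytic and tangent to the set. An example in $R^3$ shows that "analytic" cannot be weakened to "$C^\infty$".

## 1. INTRODUCTION

In what follows $X$ and $Y$ are real Banach spaces, and $D\neq Y$ is a convex cone in $Y$ with nonempty interior. We write $L(X,Y)$ for the bounded linear operators from $X$ to $Y$. Given a nonempty set $E\subseteq X$, a kernel $\eta:E\times E\to X$ and a map $T:E\to L(X,Y)$, we study the following problem.

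**PRE-VVIP.** Find $\bar x\in E$ with
$$\langle T(\bar x),\eta(y,\bar x)\rangle\notin-\operatorname{int}D\quad\text{for every } y\in E.$$

Lin [14, Theorem 1] proved that a solution exists under the following assumptions: $E$ is compact and convex, $\operatorname{int}D^*\ne\emptyset$, $T$ is $\eta$-monotone and pre-v-hemicontinuous, $\eta$ maps into $E$, $\eta(x,x)=0$, $\eta(y,\cdot)$ is continuous, and $\langle T(z),\eta(u,x)\rangle$ is convex in $u$.

On convex sets these assumptions have been relaxed in several ways. See [5, 3] for pseudomonotone and quasimonotone problems, [17] for diagonal convexity, and [2] for variational-like inequalities. Ansari [1] works in H-spaces, where an abstract convexity takes the place of the linear one. Guu and Li [10] allow nonconvex sets under generalised suboddness conditions. The results closest to ours are those on zeros of tangent fields by Ben-El-Mechaiekh and Kryszewski [4], Clarke, Ledyaev and Stern [8], and Cornet and Czarnecki [9]. Their domains are neighbourhood retracts with nonzero Euler characteristic. A compact star-shaped set need not be a neighbourhood retract, and Knill [12] showed that it may fail to have the fixed point property.

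Our Theorem 1 extends Lin's theorem to compact or weakly compact star-shaped sets. It assumes pseudomonotonicity, continuity conditions and an analytic tangency condition, but no local regularity of $E$. The main step is Lemma 3: if finitely many analytic vector fields are tangent to a compact star-shaped subset of $R^n$, then some linear section of the set is invariant under all of them and has the fixed point property. Theorem 2 shows that existence fails for $C^\infty$ tangent kernels. Theorem 3 recovers it, on any norm compact set, for jointly continuous, locally Lipschitz tangent kernels that point towards their first argument. The gain over earlier work lies in the removal of convexity; quasimonotone operators are not treated.

## 2. PRELIMINARIES

For $a,b\in Y$, write $a\leqslant b$ if $b-a\in D$, and $a<b$ if $b-a\in\operatorname{int}D$. The negation of $a<b$ is written $a\not<b$. Note that $0\not<0$, and that $a\leqslant b<0$ implies $a<0$.

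The symbol $\tau$ denotes either the norm topology or the weak topology of $X$. A map $E\to X$ is $\tau$-continuous if it is continuous when both sides carry $\tau$. The set $E$ is *star-shaped* about $c\in E$ if it contains $[c,x]$ for each $x\in E$. It is *invex* if $x+t\eta(y,x)\in E$ for all $x,y\in E$ and $t\in[0,1]$.

DEFINITION 1: $T$ is *$\eta$-monotone* if $\langle T(x),\eta(y,x)\rangle\leqslant\langle T(y),\eta(y,x)\rangle$ for all $x,y\in E$. It is *$\eta$-pseudomonotone* if
$$\langle T(y),\eta(y,x)\rangle<0\quad\text{implies}\quad\langle T(x),\eta(y,x)\rangle<0 .$$
The first property implies the second.

DEFINITION 2: $T$ is *$\eta$-regular* if for all $x,y\in E$ there are $z_n\in E$, $\lambda_n>0$ and $e_n\to0$ in $Y$ such that
$$\langle T(z_n),\eta(y,x)\rangle\to\langle T(x),\eta(y,x)\rangle,\qquad
\langle T(z_n),\eta(z_n,x)\rangle\leqslant\lambda_n\big(\langle T(z_n),\eta(y,x)\rangle+e_n\big).$$

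Pre-v-hemicontinuity means that $t\mapsto\langle T(x+t(y-x)),\eta(y,x)\rangle$ is continuous at $0$. Hence Lin's hypotheses give $\eta$-regularity, with $z_n=x+(y-x)/n$, $\lambda_n=1/n$ and $e_n=0$. Also, $T$ is $\eta$-regular if for all $x,y$ there are points $z_t\in E$ with $T(z_t)\to T(x)$ and $\eta(z_t,x)=t\eta(y,x)+o(t)$ as $t\downarrow0$.

DEFINITION 3: Let $E$ be closed. A *tangent field* of $E$ is a locally Lipschitz map $v$ from a norm open neighbourhood of $E$ into $X$ such that
$$\lim_{t\downarrow0}t^{-1}\operatorname{dist}(x+tv(x),E)=0\quad\text{for all }x\in E.$$

By the Nagumo–Brezis theorem [6], a locally Lipschitz $v$ is a tangent field if and only if $E$ is *invariant*, that is, solutions of $\dot x=v(x)$ starting in $E$ stay in $E$ for all positive times for which they exist. Composing flows shows that nonnegative linear combinations of tangent fields are tangent fields.

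DEFINITION 4: A tangent field $v$ is *admissible* if it is real analytic, it is $\tau$-continuous on $E$, and there is a finite dimensional subspace $W$ with $v(x)\in Rx+W$ for all $x$ in its domain. The *analytic tangent cone* of $E$ at $x$ is the closed convex cone
$$A_E(x)=\operatorname{cl}\{v(x): v\text{ is admissible}\}.$$

These notions are unaffected by translating $E$. If $\dim X<\infty$, every analytic tangent field is admissible. If $E$ is convex, the fields $x\mapsto y-x$ with $y\in E$ are admissible, so $A_E(x)$ is the usual tangent cone. We also obtain the usual cone for a compact $C^1$ domain in $R^n$, because a continuous field pointing strictly inwards along the boundary is a uniform limit of polynomial fields that do the same.

## 3. MAIN RESULTS

We begin with the form of Minty's lemma that corresponds to [14, Lemma 1].

**LEMMA 1.** *Let $T$ be $\eta$-pseudomonotone and $\eta$-regular. Then $x\in E$ solves Pre-VVIP if and only if $\langle T(y),\eta(y,x)\rangle\not<0$ for all $y\in E$.*

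PROOF: Necessity follows from pseudomonotonicity. Conversely, suppose that $\langle T(x),\eta(y,x)\rangle<0$, and take $z_n,\lambda_n,e_n$ as in Definition 2. For large $n$ we have $\langle T(z_n),\eta(y,x)\rangle+e_n<0$, and therefore $\langle T(z_n),\eta(z_n,x)\rangle<0$. ∎

**LEMMA 2.** *Let $K$ be a nonempty norm compact set with the fixed point property. Let $v_1,\dots,v_k$ be tangent fields of $K$, and let $\beta_1,\dots,\beta_k:K\to[0,1]$ be continuous. Then $u=\sum\beta_iv_i$ has a zero in $K$.*

PROOF: Let $\varphi^i_t$ be the flow of $v_i$. For $h>0$,
$$R_h(x)=\varphi^k_{h\beta_k(x)}\circ\dots\circ\varphi^1_{h\beta_1(x)}(x)$$
defines a continuous self-map of $K$. Let $x_h$ be a fixed point. The $v_i$ are bounded and uniformly continuous on $K$, so $R_h(x)=x+hu(x)+o(h)$ uniformly in $x$. Hence $u(x_h)\to0$ as $h\to0$, and compactness gives a zero of $u$. ∎

The next proof uses ideas from control theory. The subspace $V$ plays the part of Nagano's integral manifold [15]. Step 2 is Krener's accessibility argument [13], and the dimension reduction in Step 3 is in the spirit of Sontag [16].

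**LEMMA 3.** *Let $K\subseteq R^n$ be compact and star-shaped about $0$, and let $v_1,\dots,v_k$ be analytic tangent fields of $K$. Then there is a linear subspace $V$ such that $K\cap V$ is invariant under every $v_i$ and has the fixed point property.*

PROOF: The field $v_0(x)=-x$ is also tangent to $K$. Let $\Omega$ be the sum of $K$ and a small open ball about $0$, chosen so that all the fields are analytic on $\Omega$. This set is open and star-shaped about $0$. Let $\mathfrak g$ be the Lie algebra of fields on $\Omega$ generated by $v_0,\dots,v_k$, with bracket $[v,w]=w'v-v'w$. Put
$$\mathfrak g(x)=\{w(x):w\in\mathfrak g\},\qquad V=\mathfrak g(0).$$

*Step 1. We show that $\mathfrak g(x)=V$ for all $x\in V\cap\Omega$.*

Define $(\Lambda w)(x)=w'(x)x$. Since $\Lambda w=w-[v_0,w]$, the operator $\Lambda$ maps $\mathfrak g$ into itself. It multiplies the Taylor term of degree $j$ at $0$ by $j$.

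Let $a=w(0)$ with $w\in\mathfrak g$, and let $N\geqslant1$. Then
$$w_N=\prod_{j=1}^N(I-\Lambda/j)\,w$$
belongs to $\mathfrak g$, and $w_N(x)=a+O(\|x\|^{N+1})$. The value at $0$ of an $N$-fold bracket depends only on the derivatives of order at most $N$ of its entries at $0$. Thus, for every $u\in\mathfrak g$,
$$u^{(N)}(0)(a,\dots,a)=\big((\operatorname{ad}w_N)^Nu\big)(0)\in V .$$
So all Taylor coefficients of $t\mapsto u(ta)$ at $0$ lie in $V$. If $a\in V\cap\Omega$, this function is analytic near $[0,1]$, and hence $u(a)\in V$. This proves $\mathfrak g(a)\subseteq V$.

For the other inclusion, let $x\in\Omega$ and let $\ell$ be a linear functional vanishing on $\mathfrak g(x)$. For $u\in\mathfrak g$, the $j$th derivative of $s\mapsto\ell(u(e^sx))$ at $0$ is $\ell((\Lambda^ju)(x))=0$. By analyticity this function vanishes for all $s\leqslant0$. Letting $s\to-\infty$ gives $\ell(u(0))=0$. Hence $V\subseteq\mathfrak g(x)$.

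It follows that the $v_i$ restrict to vector fields on $V\cap\Omega$, and that $K\cap V$ is invariant. If $V=\{0\}$, the proof is complete. Otherwise we replace $R^n$ by $V$ and $K$ by $K\cap V$. We may thus assume that $\mathfrak g(x)=R^n$ on $\Omega$, and we must prove that $K$ has the fixed point property.

*Step 2. We find a composition of flows that has full rank in the time variables.*

Fix $\varepsilon>0$. For a word $\omega=(i_1,\dots,i_N)$ in the letters $0,\dots,k$ and for $t\in R^N$, put
$$\Phi_\omega(x,t)=\varphi^{i_N}_{t_N}\circ\dots\circ\varphi^{i_1}_{t_1}(x),\qquad |t|=\sum|t_j| .$$
The fields are bounded near $K$. So there are an open set $U\supseteq K$ and $\delta>0$ such that, for every word, $\Phi_\omega$ is defined and analytic for $x\in U$ and $|t|<(n+1)\delta$, and satisfies $\|\Phi_\omega(x,t)-x\|\leqslant\varepsilon$ there.

Call $t$ *positive* if all its entries are positive. For such $t$ the map $\Phi_\omega(\cdot,t)$ sends $K$ into $K$. Being a local diffeomorphism, it also sends $\operatorname{int}K$ into $\operatorname{int}K$.

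Fix $x\in K$. Let $d$ be the largest rank of $\partial_t\Phi_\omega(x,t)$ over all words and all positive $t$ with $|t|<\delta$. The rank is constant near a maximising $t$, so a small neighbourhood of $t$ is mapped onto a $d$-dimensional submanifold $M\subseteq K$. For $z\in M$, each $v_i(z)$ lies in the tangent space of $M$ at $z$. Otherwise, appending the letter $i$ with a small positive time would raise the rank. Consequently $\mathfrak g(z)$ lies in that tangent space, and $d=n$.

A word and times giving rank $n$ at $x$ also give rank $n$ near $x$. Cover $K$ by finitely many such neighbourhoods, and let $\omega$ be the concatenation of the corresponding words. Write $\Phi=\Phi_\omega$, $B=\{t:|t|<\delta\}$ and
$$J(x,t)=\det\big(\partial_t\Phi(x,t)\,\partial_t\Phi(x,t)^{\mathsf T}\big).$$
Setting the unused times equal to zero shows that
$$J(x,\cdot)\not\equiv0\ \text{ on } B\quad\text{for every }x\in K. \tag{1}$$
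Since submersions are open, we also have
$$\Phi(x,t)\in\operatorname{int}K\quad\text{if }x\in K,\ t\in B\text{ is positive and }J(x,t)\ne0. \tag{2}$$

*Step 3. We construct a continuous $\Psi:K\to\operatorname{int}K$ with $\|\Psi(x)-x\|\leqslant\varepsilon$.*

Put $\Psi_0(x)=x$. We choose positive $t^1,\dots,t^{n+1}\in B$ inductively, and define $\Psi_j(x)=\Phi(\Psi_{j-1}(x),t^j)$ for $x\in U$. The choice will ensure that
$$S_j=\{x\in K:\Psi_j(x)\notin\operatorname{int}K\}$$
is covered by countably many connected analytic submanifolds of $U$ of dimension $n-j$. For $j=n+1$ this means that $S_j$ is empty. For $j=0$ we use the components of $U$.

Suppose that $j\leqslant n$ and that $M_1,M_2,\dots$ is such a cover of $S_j$. Discard the manifolds that miss $K$, and pick $x_m\in M_m\cap K$. By (1) and analyticity, each function $J(\Psi_j(x_m),\cdot)$ has a nowhere dense zero set in $B$. By Baire's theorem some positive $t^{j+1}\in B$ avoids all these sets. The function
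$$g(x)=J(\Psi_j(x),t^{j+1})$$
is analytic on $U$ and does not vanish identically on any $M_m$. By (2) and the invariance of $\operatorname{int}K$,
$$S_{j+1}\subseteq S_j\cap\{g=0\}.$$

If $M_m$ is a point, it contains no zero of $g$. Otherwise $g|_{M_m}$ vanishes to finite order at each of its zeros. In a chart, each zero is therefore a zero with nonzero gradient of some partial derivative of $g|_{M_m}$, possibly of order $0$. By the implicit function theorem, these zeros are covered by countably many connected analytic hypersurfaces of $M_m$. This completes the induction, and we take $\Psi=\Psi_{n+1}$.

*Step 4. We prove the fixed point property.*

Let $G:K\to K$ be continuous. Choose a continuous $\theta:R^n\to[0,1]$ equal to $1$ on the compact set $\Psi(K)$ and to $0$ outside $\operatorname{int}K$. As $K$ is star-shaped, $r(x)=\theta(x)x$ maps $R^n$ into $K$. Brouwer's theorem, applied on a ball containing $K$, gives a point $x=\Psi(G(r(x)))$. Then $x\in\Psi(K)$, so $r(x)=x$ and $\|x-G(x)\|\leqslant\varepsilon$. Since $\varepsilon$ is arbitrary and $K$ is compact, $G$ has a fixed point. ∎

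For convex $E$, the following lemma is a form of the theorem of Halpern and Bergman on weakly inward maps [11].

**LEMMA 4.** *Let $E$ be $\tau$-compact and star-shaped. Every $\tau$-continuous $v:E\to X$ with $v(x)\in A_E(x)$ for all $x\in E$ has a zero.*

PROOF: We may assume that $E$ is star-shaped about $0$. Suppose that $v$ has no zero. Then some convex symmetric $\tau$-open neighbourhood $O$ of $0$ misses the $\tau$-compact set $v(E)$.

For each $x\in E$ there is an admissible field $w$ with $w(x)-v(x)\in O$, and this relation persists on a $\tau$-neighbourhood of $x$ in $E$. We thus obtain admissible fields $w_1,\dots,w_k$ and a $\tau$-continuous partition of unity $(\beta_i)$ such that $u=\sum\beta_iw_i$ satisfies $u(x)-v(x)\in O$ on $E$. In particular, $u$ has no zero.

Choose one finite dimensional subspace $W$ with $w_i(x)\in Rx+W$ for all $i$. Then $w_i(x)\in W$ whenever $x\in W$ lies in the domain of $w_i$. Hence the compact star-shaped set $K=E\cap W$ is invariant, and the $w_i$ restrict to analytic tangent fields of $K$ in $W$. Lemma 3 gives an invariant section $K\cap V$ with the fixed point property. On $W$ the topology $\tau$ is the norm topology, so Lemma 2 gives a zero of $u$ in $K\cap V$. This is a contradiction. ∎

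**THEOREM 1.** *Let $E\subseteq X$ be $\tau$-compact and star-shaped. Assume that:*

(a) *$T$ is $\eta$-pseudomonotone and $\eta$-regular;*

(b) *for each $y\in E$, the set $U_y=\{x\in E:\langle T(y),\eta(y,x)\rangle<0\}$ is $\tau$-open in $E$;*

(c) *there is a map $\zeta:E\times E\to X$, $\tau$-continuous in its second argument, such that $\zeta(y,x)\in A_E(x)$ for all $x,y\in E$ and*
$$0\notin\operatorname{co}\{\zeta(y,x):y\in E,\ \langle T(x),\eta(y,x)\rangle<0\}\quad\text{for all }x\in E. \tag{3}$$

*Then Pre-VVIP has a solution.*

PROOF: We follow Browder's partition of unity argument [7], with Lemma 4 in place of Brouwer's theorem. Suppose that there is no solution. By Lemma 1 the sets $U_y$ cover $E$. Choose a finite subcover $U_{y_1},\dots,U_{y_k}$ and a subordinate $\tau$-continuous partition of unity $(\beta_i)$. The map
$$v(x)=\sum_i\beta_i(x)\zeta(y_i,x) \tag{4}$$
is $\tau$-continuous, and $v(x)\in A_E(x)$. By Lemma 4 it has a zero $\bar x$.

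If $\beta_i(\bar x)>0$, then $\bar x\in U_{y_i}$, and pseudomonotonicity gives $\langle T(\bar x),\eta(y_i,\bar x)\rangle<0$. Thus $v(\bar x)=0$ contradicts (3). ∎

REMARK. Theorem 1 contains [14, Theorem 1]. Take the norm topology and $\zeta(y,x)=y-x$. Condition (a) was checked in Section 2, and (b) follows from the continuity of $\eta(y,\cdot)$. If (3) failed, some $x$ would be a convex combination $\sum\alpha_iy_i$ with
$$0=\langle T(x),\eta(x,x)\rangle\leqslant\sum\alpha_i\langle T(x),\eta(y_i,x)\rangle<0,$$
which is impossible. For this $\zeta$, condition (3) is the vector form of the diagonal quasiconvexity of [17].

With the choice $\zeta=\eta$, condition (3) holds automatically.

**COROLLARY 1.** *Let $E$ be norm compact and star-shaped, and let $T$ be $\eta$-pseudomonotone and $\eta$-regular. Then Pre-VVIP has a solution in each of the following cases:*

(a) *each $\eta(y,\cdot)$ is continuous, and $\eta(y,x)\in A_E(x)$ for all $x,y\in E$;*

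(b) *$\dim X<\infty$, and each $\eta(y,\cdot)$ extends to an analytic tangent field of $E$;*

(c) *$\dim X<\infty$, $E$ is invex, and each $\eta(y,\cdot)$ extends analytically to a neighbourhood of $E$.*

PROOF: We have (c) $\Rightarrow$ (b) $\Rightarrow$ (a). In case (a), apply Theorem 1 with the norm topology and $\zeta=\eta$. Condition (3) holds because $\{h\in X:\langle T(x),h\rangle<0\}$ is convex and does not contain $0$. ∎

We next show that analyticity cannot be weakened to smoothness in Corollary 1(b), and hence not in the definition of $A_E(x)$ either. The set is modelled on Knill's cone over a spiral [12], modified so that it carries a smooth tangent field without zeros.

**THEOREM 2.** *There are a compact star-shaped set $E\subseteq R^3$ and a $C^\infty$ tangent field $v$ of $E$ with no zero in $E$. Let $Y=R$, $D=[0,\infty)$ and*
$$\eta(y,x)=\|y-x\|^2v(x),\qquad T(x)=-v(x)/\|v(x)\| .$$
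*Then $\eta$ and $T$ are $C^\infty$, $\eta(x,x)=0$, each $\eta(y,\cdot)$ is a tangent field, and $T$ is $\eta$-monotone and $\eta$-regular. However, Pre-VVIP has no solution.*

PROOF: Identify $R^3$ with $\mathbb C\times R$. For $|p|<1$ put
$$s(p)=\frac1{1-|p|^2},\qquad q(p)=p\,e^{(1+i)s(p)} .$$
Then $q$ is a diffeomorphism of the open unit disc onto $\mathbb C$. Let $m(p)=e^{-(1+i)s(p)}$ for $|p|<1$, and $m(p)=0$ otherwise. This function is $C^\infty$. Define $C^\infty$ fields $u,w$ on $\mathbb C$ by
$$P_p(h)=h-\frac{2(1+i)\operatorname{Re}(\bar ph)}{1+|p|^4}\,p,\qquad u(p)=P_p(p),\qquad w(p)=P_p(m(p)).$$
For $|p|<1$ we have
$$q'(p)h=e^{(1+i)s}\big(h+2(1+i)s^2\operatorname{Re}(\bar ph)\,p\big),\qquad
\operatorname{Re}(\bar pP_p(h))=\frac{(1-|p|^2)^2}{1+|p|^4}\operatorname{Re}(\bar ph).$$
Hence $q'(p)P_p(h)=e^{(1+i)s}h$. In the coordinate $q$, therefore, $u$ is the field $\dot q=q$ and $w$ is the field $\dot q=1$. On the unit circle $u(p)=-ip$ and $w(p)=0$.

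Let $C=\{z\in\mathbb C:|\operatorname{Im}z|\leqslant\operatorname{Re}z\}$ and
$$\Gamma=\{p:|p|=1\}\cup\{p:|p|<1,\ q(p)+1\in C\}.$$
This is a compact neighbourhood of $0$. The set
$$E=\{(rp,r):0\leqslant r\leqslant1,\ |p|\leqslant1\}\cup\{(rp,r):1\leqslant r\leqslant2,\ p\in\Gamma\}$$
is compact and star-shaped about the origin.

Choose a smooth $b\geqslant0$ on $\mathbb C$ with $b(0)>0$ and support in $\Gamma$. Choose smooth $\theta,\chi:R\to[0,1]$ such that $\theta(r)=0$ for $r\leqslant1$, $\theta(2)=1$, $\chi(r)=0$ for $r\leqslant1/4$, and $\chi(r)=1$ for $r\geqslant1/2$. In the coordinates $(p,r)$ on the half-space $r>0$, let $\tilde v$ be the field
$$\dot p=(2\theta(r)-1)u(p)+2\theta(r)w(p),\qquad \dot r=(2-r)\big((r-1)^2+b(p)\big).$$
Put $v=\chi(r)\tilde v+(1-\chi(r))e_3$, where $e_3$ is the vertical unit vector. Then $v$ is $C^\infty$ on $R^3$.

*The set $E$ is invariant.* Along a trajectory starting in $E$, the height $r$ is nondecreasing and stays at most $2$. The trajectory from the origin follows the axis $p=0$. While $0<r\leqslant1$, the velocity $\dot p$ is a convex combination of $-u(p)$ and $-p/r$, so $|p|$ does not increase.

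Suppose that the trajectory passes from $r\leqslant1$ to $r>1$. At the last time when $r=1$, we must have $p\in\operatorname{supp}b\subseteq\Gamma$. Otherwise $\dot r=(2-r)(r-1)^2$ near that time, and $r$ would remain equal to $1$.

It remains to check that $p$ stays in $\Gamma$ while $r\geqslant1$. The unit circle is preserved. Inside the disc, $z=q(p)+1$ satisfies
$$\dot z=(2\theta(r)-1)z+1 .$$
So $z(t)$ is a positive multiple of its initial value plus a nonnegative real number, and it stays in $C$. Thus $E$ is invariant, and $v$ is a tangent field.

*The field $v$ has no zero in $E$.* Its vertical component is positive unless $r=2$, or $r=1$ and $b(p)=0$. In the second case $p\ne0$, so $\dot p=-u(p)\neq0$. In the first case $\dot p=u(p)+2w(p)$. This equals $-ip$ on the circle. At the other points of $\Gamma$ it corresponds to $\dot q=q+2$, which has real part at least $1$.

*The remaining assertions.* Each $\eta(y,\cdot)$ is a nonnegative smooth multiple of $v$, and so is a tangent field. By the Cauchy–Schwarz inequality,
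$$\langle T(y)-T(x),\eta(y,x)\rangle=\|y-x\|^2\Big(\|v(x)\|-\frac{\langle v(y),v(x)\rangle}{\|v(y)\|}\Big)\geqslant0 .$$
For $y\ne x$, Definition 2 holds with any $z_n\in E\setminus\{x\}$ tending to $x$, with $\lambda_n=\|z_n-x\|^2/\|y-x\|^2$ and $e_n=0$. For $y=x$ take $z_n=x$. Finally,
$$\langle T(x),\eta(y,x)\rangle=-\|y-x\|^2\|v(x)\|<0\quad\text{whenever }y\neq x,$$
so there is no solution. ∎

EXAMPLE. Corollary 1 does apply to sets without the fixed point property. Let $Z$ be the set in Theorem 2, which lacks this property by Lemma 2. Put
$$\Sigma=\{x\in R^2:|x_1|\leqslant1,\ |x_2-x_1^2|\leqslant1\},\qquad E=\Sigma\times Z .$$
Both factors are nonconvex and star-shaped about $0$. The set $E$ retracts onto a copy of $Z$, so it too lacks the fixed point property. Being compact and contractible, it is therefore not a neighbourhood retract. Consider the polynomial kernel
$$\eta\big((y,y'),(x,x')\big)=\big(y_1-x_1,\ \ y_2-x_2-(y_1-x_1)^2,\ \ -\|y'-x'\|^2x'\big).$$
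In the coordinates $(x_1,x_2-x_1^2)$, the set $\Sigma$ is a square and the first two components point straight at $y$. The last component points towards the centre of $Z$. Hence the kernel satisfies condition (b) of Corollary 1.

Every continuous $T$ is $\eta$-regular for this kernel. Indeed, let $z_t$ be the trajectory of the first two components starting at $x$. As $Z$ is connected, we may choose $z_t'\in Z$ with $\|z_t'-x'\|^2=t\|y'-x'\|^2$ for $0<t\leqslant1$. The points $(z_t,z_t')$ satisfy the criterion following Definition 2.

A star-shaped set has a tangent field directed towards one point, and by Theorem 2 this is not enough for smooth kernels. If there are such fields directed towards every point, depending continuously on the point, then analyticity and the finite rank condition are both unnecessary.

**THEOREM 3.** *Let $E\subseteq X$ be nonempty and norm compact, and assume (a) and (b) of Theorem 1 for the norm topology. Let $\zeta:E\times E\to X$ be continuous and satisfy (3). Suppose that each $\zeta(y,\cdot)$ extends to a tangent field of $E$, and that for all $x\ne y$ in $E$ there is $t>0$ with*
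$$\|x+t\zeta(y,x)-y\|<\|x-y\| . \tag{5}$$
*Then $E$ has the fixed point property and Pre-VVIP has a solution.*

PROOF: The function
$$\mu(y,x)=\inf_{t>0}t^{-1}\big(\|x+t\zeta(y,x)-y\|-\|x-y\|\big)$$
is the one-sided derivative of $\|\cdot-y\|$ at $x$ in the direction $\zeta(y,x)$. It is upper semicontinuous, and by (5) it is negative for $x\ne y$.

Fix $\varepsilon>0$. By compactness there is $c>0$ with $\mu(y,x)\leqslant-2c$ whenever $\|x-y\|\geqslant\varepsilon$. Choose $\delta>0$ such that $\|\zeta(y',x)-\zeta(y,x)\|\leqslant c$ for all $x$ whenever $\|y'-y\|<\delta$. Cover $E$ by open balls of radius $\delta$ with centres $y_1,\dots,y_k\in E$. A subordinate partition of unity defines a continuous map $\beta$ from $E$ into the standard simplex $\Delta\subseteq R^k$.

Fix $x_0\in E$. For $p\in\Delta$, let $\sigma(p)$ be the value at time $(\operatorname{diam}E)/c$ of the solution of
$$\dot x=\sum_ip_i\zeta(y_i,x),\qquad x(0)=x_0 .$$
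The right side is a tangent field, so $\sigma:\Delta\to E$ is well defined and continuous. If $p=\beta(y)$, the right side differs from $\zeta(y,x)$ by at most $c$. The right derivative of $\|x(t)-y\|$ is then at most $-c$ whenever $\|x(t)-y\|\geqslant\varepsilon$. It follows that
$$\|\sigma(\beta(y))-y\|\leqslant\varepsilon\quad\text{for all }y\in E.$$

Let $G:E\to E$ be continuous. By Brouwer's theorem $\beta\circ G\circ\sigma$ has a fixed point $p$. The point $x=\sigma(p)$ satisfies $x=\sigma(\beta(G(x)))$, so $\|x-G(x)\|\leqslant\varepsilon$. Since $\varepsilon$ is arbitrary, $E$ has the fixed point property.

Lemma 2 now gives a zero of the map (4), and the proof of Theorem 1 applies. ∎

REMARK. In a Hilbert space, (5) says that $\langle\zeta(y,x),y-x\rangle>0$ for $x\neq y$. With $\zeta(y,x)=y-x$, Theorem 3 also contains Lin's theorem. We do not know whether Theorem 1 remains true in infinite dimensions when the finite rank condition is removed from Definition 4.
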